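# Optimal Estimation of the Exponent for Random Vectors with Heavy Tails

Claude

*Autonomous unpublished manuscript*

When the tail thickness of a random vector varies with direction, its tails are described by a matrix exponent and a limit measure. This paper constructs linearly equivariant least squares estimators of the entire exponent, including its nilpotent and rotational parts. The observations are i.i.d. and the limit measure is full dimensional. A one-threshold estimator is consistent whenever the exponent is unique. Under a second order condition at a given threshold, a multi-threshold estimator attains the local minimax rate for all linear functionals of a unique exponent at once, and it also handles nonunique exponents. Under the same condition we find the optimal rate for the subspaces with lighter tails, when the exponent is diagonalizable. For every exponent we determine exactly how far into the tail the quantiles of all absolute linear combinations can be estimated with uniformly small relative error. If the reciprocal tail indices differ by more than one half, this cannot be done even at the level $1/n$.

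AMS subject classifications: 62G32, 62H12, 62C20, 60E07.

Key words and phrases: operator stable laws; regular variation; exponent; minimax rate; extreme quantiles.

## 1. INTRODUCTION

The tail of a regularly varying random variable is governed by one number, and its statistical theory is well developed. Hill [10] estimated this number, Hall and Welsh [9] found the best possible rate, and Weissman [18] used it to estimate quantiles beyond the range of the data. For a random vector whose tail thickness depends on direction, the number becomes a matrix $B$, called the exponent. Such vectors make up the domains of attraction of nonnormal operator stable laws [14], and they also arise in the geometric theory of extremes [2]. Cohen *et al.* [5] illustrate the very different behavior produced by diagonal, nilpotent and rotational exponents. To fit any of these models one must estimate $B$.

Meerschaert and Scheffler [13] showed that the sample covariance matrix recovers part of $B$. When all tail indices are below two, its eigenvalues estimate the real parts of the eigenvalues of $B$. When there are at most three distinct indices, its eigenvectors estimate the associated subspaces. Becker-Kern and Pap [3] and Abry and Didier [1] developed eigenvalue methods for self-similar processes, and Scheffler [15] estimated the spectral measure of certain operator stable laws. The multivariate Hill estimators of [6] concern a single index, and the standard methods of multivariate extreme value theory [7, 8] rescale along given coordinate axes. We know of no earlier estimator of the whole exponent of a general regularly varying law in unknown coordinates.

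The entries of $B$ do not all behave alike. Suppose that $X$ is an unknown linear mixture of two components with different tail indices. One linear combination cancels the heavier component. If that combination is slightly wrong, the heavier component reappears far out in the tail. So one entry of $B$ must be known very accurately in order to extrapolate. The same entry is also the one about which the largest observations are most informative. An optimal procedure has to balance these two effects.

In this paper we estimate $B$ by solving one linear least squares problem. Under a second order condition, the error is bounded in probability in an explicit norm, which weights each direction in matrix space by the information the sample carries about it. For every $B$ there is a law at which this bound cannot be improved in any direction. From these two results we obtain the optimal rate for the subspaces studied in [13], when $B$ is diagonalizable, and the exact range of extrapolation for every $B$. Both answers change form when a difference of reciprocal tail indices equals $1/2$.

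Several ingredients have precedents. Linear estimating equations from integration by parts appear in score matching [12], and continua of moment conditions are treated in [4]. Our matrix order statistics resemble ellipsoidal trimming [17]. Extrapolation by rescaling the sample follows [8, 18], and the lower bounds perturb only the tail of a law, as in [9].

## 2. RESULTS

All measures are considered on $\mathbb R^d\setminus\{0\}$ and are finite outside every neighborhood of the origin. We write $\nu(f)=\int f\,d\nu$, and $A\nu$ for the image of $\nu$ under a matrix $A$. Convergence $\nu_n\to\nu$ means that $\nu_n(f)\to\nu(f)$ for all bounded continuous $f$ vanishing near the origin. Matrices carry the Frobenius norm, and a prime denotes the transpose.

A *tail model* is a pair $(B,\phi)$ such that $\phi$ is not concentrated on a proper subspace, the eigenvalues of $B$ have positive real parts, and
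$$t^B\phi=t\cdot\phi\qquad\text{for all }t>0. \tag{2.1}$$
A law $\mu$ *varies regularly* with this model if $t\cdot A(t)\mu\to\phi$ as $t\to\infty$, for some invertible matrices $A(t)$. This holds throughout the generalized domain of attraction of a full operator stable law without normal component, and then $\phi$ is the Lévy measure of the limit [14, Chapter 8]. We also allow tail indices of two or more.

Let $a_1<\dots<a_p$ be the real parts of the eigenvalues of $B$, so that the tail indices are $1/a_j$. Let $V_j$ be the real spectral subspace belonging to $a_j$, and let $r_j$ be the size of the largest complex Jordan block belonging to $a_j$. Put $\Delta=a_p-a_1$. The symmetry group $\mathscr S(\phi)=\{G:G\phi=\phi\}$ is compact, and we write $\mathfrak s$ for its Lie algebra. The exponents of $\phi$ are the matrices in $B+\mathfrak s$; see [11] or Lemma 1. Thus the exponent is unique exactly when $\mathscr S(\phi)$ is finite.

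We observe i.i.d. vectors $X_1,\dots,X_{2n}$, and call $X_{n+1},\dots,X_{2n}$ the pilot sample. Fix integers $k=k_n\to\infty$ with $m=n/k\to\infty$. Among the pilot observations choose $d$ that form the columns of a matrix $P_1$ with largest absolute determinant. Delete them and repeat, obtaining $P_2,P_3,\dots$. Columns are ordered, and ties are broken, by sample index. For $d=1$ these are the order statistics by absolute value. Set
$$s_l=2^l,\qquad k_l=k/2^l,\qquad \hat A_l=P_{\lceil k_l\rceil}^{-1},\qquad 0\le l\le L=\lfloor\log_2k\rfloor .$$
The inverses exist with probability tending to one. Otherwise the estimators may be defined arbitrarily.

Differentiating (2.1) at $t=1$ gives, for smooth $f$ with compact support away from the origin,
$$\int\langle\nabla f(x),Bx\rangle\,\phi(dx)=\int f\,d\phi . \tag{2.2}$$
This equation is *linear* in $B$. For $d=1$, the nonsmooth choice $f=\log^+|x|$ leads to Hill's estimator.

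Let $\chi\ge0$ be smooth and positive exactly on $\Omega=\{1<|x|<2\}$. Let $\mathscr H$ be the complex $L^2$ space of the standard normal law on $\mathbb R^d$, regarded as a real Hilbert space. Define $F:\mathbb R^d\to\mathscr H$ by $F(x)=\chi(x)e^{i\langle\cdot,x\rangle}$, with derivative $\partial F$. For a $d\times d$ matrix $M$ put
$$g_l(M)=\frac1{k_l}\sum_{i=1}^n\Big\{\partial F(\hat A_lX_i)\hat A_lMX_i-F(\hat A_lX_i)\Big\},\qquad Q_l(M)=k_l\|g_l(M)\|^2+\|\hat A_lM\hat A_l^{-1}\|^2 .$$
Our estimators are
$$\hat B_0=\arg\min Q_0,\qquad \hat B=\arg\min\sum_{l=0}^LQ_l,\qquad \hat\phi=\frac1k\sum_{i=1}^n\delta(\hat A_0X_i),$$
where $\delta(x)$ is the unit mass at $x$. Since $\langle F(x),F(y)\rangle=\chi(x)\chi(y)e^{-|x-y|^2/2}$, each minimizer solves $d^2$ explicit linear equations. If the data are multiplied by an invertible matrix $T$, then $\hat B$ becomes $T\hat BT^{-1}$, and likewise for $\hat B_0$.

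**THEOREM 1.** *Suppose that $\mu$ varies regularly with tail model $(B,\phi)$, and put $A_n=A(m)$ and $G=\hat A_0A_n^{-1}$. Then $G$ and $G^{-1}$ are bounded in probability, and $G^{-1}\hat\phi\to\phi$ in probability. If $\mathscr S(\phi)$ is finite, then $A_n\hat B_0A_n^{-1}\to B$ in probability.*

So the observable pair $(\hat A_0\hat B_0\hat A_0^{-1},\hat\phi)$ estimates $(GBG^{-1},G\phi)$. The law $\mu$ determines its tail model only up to such a change of coordinates.

Rates require control of the bias. Fix any integer $\tau\ge1$. For compact $\mathcal K\subset\mathbb R^d\setminus\{0\}$, let $d_{\mathcal K}(\nu,\phi)$ be the supremum of $|\nu(f)-\phi(f)|$ over smooth $f$ supported in $\mathcal K$ with $\|f\|_{C^\tau}\le1$.

**THEOREM 2.** *In Theorem 1, suppose that $\mathscr S(\phi)$ is finite and that $d_{\mathcal K}(m\cdot A_n\mu,\phi)=o(k^{-1/2})$ for every $\mathcal K$. Then the Prohorov distance between the conditional law of $\sqrt k\,(A_n\hat B_0A_n^{-1}-B)$, given the pilot sample, and $N(0,\Sigma(G))$ tends to zero in probability. The covariance $\Sigma(G)$ is given by (3.6). It is nonsingular if the support of $\phi$ has positive Lebesgue measure.*

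To discuss optimality we let the sampled law $\mu_n$ depend on $n$. We say that $\mu_n$ satisfies **condition (R)**, with parameters $(A_n,B_n,\phi_n)$ and limit $(B,\phi)$, if the following hold.

1. The matrices $A_n$ are invertible, and $(B_n,\phi_n)$ are tail models converging to the tail model $(B,\phi)$. Either $\mathscr S(\phi)$ is finite or $(B_n,\phi_n)=(B,\phi)$ for all $n$.
2. The measures $\mu_{n,s}=ms\cdot(s^{-B_n}A_n)\mu_n$ satisfy $\mu_{n,s}\to\phi$ along every sequence $s=s(n)\ge1$.
3. For every $\mathcal K$ we have $\sup_{s\ge1}d_{\mathcal K}(\mu_{n,s},\phi_n)=O(k^{-1/2})$.

This is the usual requirement that the bias above the threshold be no larger than the sampling error. For example, suppose that a fixed law satisfies $t\cdot t^{-B}\mu\to\phi$, with $d_{\mathcal K}$-error $O(t^{-\beta})$. Then (R) holds with $A_n=m^{-B}$ whenever $k=O(n^{2\beta/(1+2\beta)})$. No smoothness of $\phi$ is required.

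The natural measure of error turns out to be the norm
$$\|H\|_{B,k}^2=k\int_1^k\|s^{-B}Hs^B\|^2\,\frac{ds}{s^2}.$$
It is at least a constant multiple of $k\|H\|^2$, and can be much larger. The next two theorems are the main results.

**THEOREM 3.** *Under condition (R),*
$$A_n\hat BA_n^{-1}=B_n+S_n+H_n,\qquad S_n\in\mathfrak s,\quad S_n=O_P(1),\quad \|H_n\|_{B_n,k}=O_P(1).$$
*Here $B_n+S_n$ is an exponent of $\phi_n$, and $S_n=0$ if $\mathscr S(\phi)$ is finite.*

**THEOREM 4.** *Let $B$ be any matrix whose eigenvalues have positive real parts. There are a tail model $(B,\phi)$ with $\mathscr S(\phi)$ finite, and a law $\mu$ satisfying (R) with parameters $(m^{-B},B,\phi)$, with the following property. For every $\varepsilon>0$ there is $c>0$ such that, whenever $\|H_n\|_{B,k}\le c$, there are laws $\mu_n$ which satisfy (R) with $A_n=m^{-B}$, $B_n=B+H_n$ and limit $(B,\phi)$, and for which*
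$$d_{TV}(\mu^{\otimes2n},\mu_n^{\otimes2n})\le\varepsilon\qquad\text{for all large }n.$$

When the exponent is unique, Theorem 3 bounds the error in any linear functional of it by the dual norm of that functional. Theorem 4 shows that no estimator improves this order, locally uniformly at $\mu$, for any functional.

We next consider the directions with lighter tails. Put $W_j=V_{j+1}\oplus\dots\oplus V_p$ for $j<p$. If $t\cdot t^{-B}\mu\to\phi$, then by Lemma 1 the quantile of $|\langle X,\theta\rangle|$ at level $1/t$ has order $|(t^B)'\theta|$. Hence $W_j^\perp$ consists of those $\theta$ for which $\langle X,\theta\rangle$ has all moments of order below $1/a_j$. These are the subspaces considered in [13]. Let $\hat W_j$ be the invariant subspace of $\hat B$ belonging to its $\dim W_j$ eigenvalues with largest real parts. The distance between subspaces is the norm of the difference of their orthogonal projections.

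**THEOREM 5.** *Let $B$ be diagonalizable over $\mathbb C$, fix $j<p$, and put $\gamma=a_{j+1}-a_j$ and*
$$\varepsilon_n=\begin{cases}n^{-\gamma}k^{\gamma-1/2},&\gamma<1/2,\\ (n\log k)^{-1/2},&\gamma=1/2,\\ n^{-\gamma},&\gamma>1/2.\end{cases}$$
*For every sequence satisfying (R) with $B_n=B$ and $A_n=m^{-B}T_n$, where $T_n\to I$, the distance from $\hat W_j$ to $T_n^{-1}W_j$ is $O_P(\varepsilon_n)$. No estimator has error $o_P(\varepsilon_n)$ for all such sequences.*

For $p=2$ the bound given in [13] for the eigenvectors of the sample covariance matrix is $n^{-\gamma+\varepsilon}$. Theorem 5 shows that the power $-\gamma$ is optimal when $\gamma>1/2$. When $\gamma<1/2$ we gain the factor $k^{\gamma-1/2}$.

Finally we consider extrapolation. For a measure $\nu$ and $\theta\ne0$ define
$$q(\nu,\theta)=\inf\big\{u>0:\nu\{x:|\langle\theta,x\rangle|>u\}\le1\big\}.$$
Let $N=N_n\ge2m$ and $t=N/m$. Then $q_N(\theta)=q(N\cdot\mu_n,\theta)$ is the upper $1/N$ quantile of $|\langle\theta,X\rangle|$. We estimate it by $\hat q_N(\theta)$, the $(k+1)$th largest of the numbers $|\langle\theta,t^{\hat B}X_i\rangle|$, $1\le i\le n$.

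**THEOREM 6.** *Fix $B$, and consider the condition*
$$\begin{array}{ll}(\log t)^{2r_1-1}=o(\sqrt k)&\text{if }\Delta=0,\\ t^{\Delta}(\log t)^{r_1+r_p-2}=o(\sqrt k)&\text{if }0<\Delta<1/2,\\ N=o(n\log k)&\text{if }\Delta=1/2,\\ N=o(n)&\text{if }\Delta>1/2.\end{array} \tag{2.3}$$
*If (2.3) holds, then for every sequence satisfying (R) with $B_n=B+O(k^{-1/2})$,*
$$\sup_{\theta\ne0}\left|\frac{\hat q_N(\theta)}{q_N(\theta)}-1\right|\to0\qquad\text{in probability.} \tag{2.4}$$
*If (2.3) fails, then no estimator satisfies (2.4) for all such sequences, even if it may depend on their limit $(B,\phi)$.*

When $B$ is a multiple of the identity, (2.3) is the classical condition $\log t=o(\sqrt k)$ for Weissman's estimator [7, Chapter 4]. Nothing is lost in that case by not knowing that the exponent is scalar. Any difference between tail indices reduces the range of $t$ from exponential to polynomial in $k$.

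## 3. PROOFS

Positive constants $c,C$ may change from line to line, and estimates are for large $n$. Write $H(s)=s^{-B}Hs^B$ and $w(t)=\int_1^t\|H(s)\|\,ds/s$. The matrix $U(t)=t^{-B}t^{B+H}$ solves
$$t\,\frac{dU}{dt}=H(t)U,\qquad U(1)=I. \tag{3.1}$$
Iteration of (3.1) and the Cauchy–Schwarz inequality give
$$\|U(t)-I\|\le e^{w(t)}-1,\qquad w(t)^2\le t\int_1^t\|H(s)\|^2\frac{ds}{s^2}\qquad(t\ge1). \tag{3.2}$$
For invertible $G$ define a linear map from matrices to $\mathscr H$ by
$$D_GH=\int\partial F(Gx)GHx\,\phi(dx).$$
Let $\mathfrak m=\{H:\operatorname{tr}(HS)=0\text{ for all }S\in\mathfrak s\}$.

**LEMMA 1.** *Let $(B,\phi)$ be a tail model.*

(a) *For $\xi\ne0$ we have $\phi\{\langle\xi,x\rangle\ne0\}=\infty$ and $c|\xi|\le q(\phi,\xi)\le C|\xi|$. If $\nu_n\to\phi$, then $q(\nu_n,\xi)/q(\phi,\xi)\to1$ uniformly in $\xi\ne0$.*

(b) *The group $\mathscr S(\phi)$ is compact. The spaces $\mathfrak s$ and $\mathfrak m$ are complementary, and both are invariant under $H\mapsto H(s)$. For $S\in\mathfrak s$ and $s>0$ we have $c\|S\|\le\|S(s)\|\le C\|S\|$ and $s^{-B}s^{B+S}\in\mathscr S(\phi)$.*

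(c) *We have $D_GB=\int F(Gx)\,\phi(dx)$ and $\ker D_G=\mathfrak s$.*

*Proof.* (a) Let $V=\{x:\langle\xi,t^Bx\rangle=0\text{ for all }t>0\}$. This is a proper invariant subspace. Its complement has positive mass, hence infinite mass by (2.1). By analyticity, an orbit $t\mapsto t^Bx$ meets $\xi^\perp\setminus V$ for only countably many $t$. Fubini's theorem and (2.1) give $\phi(\xi^\perp\setminus V)=0$, which proves the first assertion.

The support of $\phi$ is invariant under $t^B$ and contains some $x$ with $\langle\xi,x\rangle\ne0$. The function $u\mapsto\langle\xi,e^{uB}x\rangle$ is a nonzero exponential polynomial whose exponents have positive real parts. It tends to zero at $-\infty$ and is unbounded at $+\infty$. So the support meets every slab $\{u<|\langle\xi,x\rangle|<v\}$ with $0<u<v$. Thus $\phi\{|\langle\xi,x\rangle|>u\}$ decreases strictly from $\infty$ to $0$.

It follows that $0<q(\phi,\xi)<\infty$. By the portmanteau theorem, $q(\nu_n,\xi_n)\to q(\phi,\xi)$ whenever $\nu_n\to\phi$ and $\xi_n\to\xi\ne0$. Homogeneity in $\xi$ and compactness of the sphere complete (a).

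(b) For $G\in\mathscr S(\phi)$ we have $q(\phi,G'\xi)=q(\phi,\xi)$. By (a) the group is bounded, and being closed it is compact. Its Lie algebra is skew-symmetric for some inner product, so the trace form is negative definite on $\mathfrak s$. Hence $\mathfrak m$ is a complement of $\mathfrak s$.

By (2.1), conjugation by $s^B$ preserves $\mathscr S(\phi)$. It also preserves the trace form. This gives the invariance of $\mathfrak s$ and $\mathfrak m$, and the bounds on $S(s)$. For $H=S$ the coefficient in (3.1) lies in $\mathfrak s$, so the solution stays in $\mathscr S(\phi)$. In particular $B+S$ is an exponent.

(c) The first identity is (2.2). Differentiating $e^{uS}\phi=\phi$ gives $D_GS=0$ for $S\in\mathfrak s$.

Conversely, let $D_GH=0$ and put $\lambda_H(f)=\int\langle\nabla f(x),Hx\rangle\,\phi(dx)$. The compactly supported distribution $\chi(G\,\cdot)\lambda_H$ has zero Fourier transform. Hence $\lambda_H$ vanishes on the open set $G^{-1}\Omega$. If $f$ has compact support in that set, then by (2.1)
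$$\lambda_H(f\circ t^B)=t\,\lambda_{t^BHt^{-B}}(f).$$
The left side vanishes for $t$ near $1$, and the right side is analytic in $\log t$. So both vanish for all $t$.

The sets $t^{-B}G^{-1}\Omega$ cover $\mathbb R^d\setminus\{0\}$, so a partition of unity gives $\lambda_H=0$. The derivative of $\phi(f\circ e^{uH})$ in $u$ is $\lambda_H(f\circ e^{uH})=0$. Thus $H\in\mathfrak s$. ∎

**LEMMA 2.** *Under (R), the matrices $G_l=\hat A_l(s_l^{-B_n}A_n)^{-1}$ all exist with probability tending to one, and*
$$\max_{0\le l\le L}\big(\|G_l\|+\|G_l^{-1}\|\big)=O_P(1).$$
*For $l=0$ alone it suffices that $m\cdot A_n\mu_n\to\phi$.*

*Proof.* By Lemma 1(a) and compactness of the sphere, there are $\delta>0$ and bounded open sets $O_1,\dots,O_{v_0}$, bounded away from the origin, with two properties. Each has $\phi$-mass greater than $1$. For every unit vector $\theta$, the inequality $|\langle\theta,x\rangle|>\delta$ holds throughout one of them.

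Fix $b\ge4d$. The sets $b^{-B}O_v$ have mass greater than $b$, and they have the second property with $\delta_b=\delta/\|b^B\|$ in place of $\delta$. Choose $R$ with $\phi\{|x|\ge R\}<1/b$. By the second part of (R), these mass bounds hold for every $\mu_{n,s_l}$ when $n$ is large.

Transform the pilot sample by $s_l^{-B_n}A_n$. The number of transformed points in a set $O$ is binomial with mean $k_l\mu_{n,s_l}(O)$. Note that $\sum_l1/k_l\le2$. By Chebyshev's inequality, the following hold for all $l$, except with probability at most $8(v_0+1)/b$:

- each set $b^{-B}O_v$ contains at least $2dk_l$ transformed points;
- fewer than $k_l$ transformed points have norm at least $R$.

Work on this event and put $i=\lceil k_l\rceil$. After $P_1,\dots,P_{i-1}$ have been deleted, a point remains in each $b^{-B}O_v$. Hence the remaining points span $\mathbb R^d$, and $P_i$ is invertible. By Cramer's rule and the maximality of $|\det P_i|$, every remaining transformed point $y$ satisfies $|G_ly|_\infty\le1$. So each row of $G_l$ has norm at most $1/\delta_b$.

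At least one of the disjoint groups $P_1,\dots,P_i$ has all its transformed columns in the ball of radius $R$. The absolute determinants are nonincreasing, so $|\det G_l^{-1}|\le R^d$. Together with the bound on $G_l$, this bounds $G_l^{-1}$. Since $b$ is arbitrary, the lemma follows. ∎

We now fix notation for the proofs of Theorems 1–3. By equivariance we may assume $A_n=I$. In Theorems 1 and 2 take $(B_n,\phi_n)=(B,\phi)$ and $l=0$. By Lemma 2 it suffices to condition on a pilot sample for which all $G_l$ and $G_l^{-1}$ are bounded by a fixed constant, and to obtain estimates that are uniform over such samples. Then all the sets $G_l^{-1}\Omega$ lie in one compact $\mathcal K\subset\mathbb R^d\setminus\{0\}$.

Put $Y_{il}=s_l^{-B_n}X_i$, and for a matrix $M$ put $M_l=s_l^{-B_n}Ms_l^{B_n}$. Define
$$\hat D_lH=\frac1{k_l}\sum_{i=1}^n\partial F(G_lY_{il})G_lHY_{il},\qquad \hat F_l=\frac1{k_l}\sum_{i=1}^nF(G_lY_{il}).$$
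Let $D_l$ and $F_l$ be the corresponding integrals with respect to $\phi_n$. Then
$$Q_l(M)=k_l\|\hat D_lM_l-\hat F_l\|^2+\|G_lM_lG_l^{-1}\|^2,\qquad D_lB_n=F_l . \tag{3.3}$$
The map $D_G$ is continuous in $(G,\phi)$. So Lemma 1(c) and compactness give
$$\|D_lH\|\ge c\|H\|\quad(H\in\mathfrak m),\qquad D_lS=0\quad(S\in\mathfrak s). \tag{3.4}$$

*Proof of Theorem 1.* The assertion about $G=G_0$ is Lemma 2. For bounded continuous $f$ vanishing near the origin, $k^{-1}\sum_{i\le n}f(A_nX_i)$ has mean tending to $\phi(f)$ and variance $O(1/k)$. This proves $G^{-1}\hat\phi\to\phi$. The same computation, which is uniform for $G$ in compact sets, gives $\hat D_0-D_0\to0$ and $g_0(B)\to0$ in probability.

Let $\Xi$ be the positive operator on matrices defined by $\langle M,\Xi M\rangle=\|GMG^{-1}\|^2$. The normal equations are
$$(\hat D_0^*\hat D_0+k^{-1}\Xi)(\hat B_0-B)=-\hat D_0^*g_0(B)-k^{-1}\Xi B. \tag{3.5}$$
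If $\mathscr S(\phi)$ is finite, then $\mathfrak m$ contains all matrices. Now (3.4) and (3.5) give $\hat B_0\to B$. ∎

*Proof of Theorem 2.* The bias assumption, applied to the Fourier components of $F$ and $\partial F$, gives $E[\sqrt k\,g_0(B)]\to0$. The variance of $\sqrt k\,g_0(B)$ is bounded. By (3.5),
$$\sqrt k(\hat B_0-B)=-(D_G^*D_G)^{-1}D_G^*\sqrt k\,g_0(B)+o_P(1).$$
The main term is a sum of $n$ i.i.d. matrices of norm $O(k^{-1/2})$, each nonzero with probability $O(k/n)$. Lindeberg's theorem applies along every convergent sequence of matrices $G$. The limiting covariance is
$$\langle H,\Sigma(G)H\rangle=\int\big(\langle\nabla f(x),Bx\rangle-f(x)\big)^2\phi(dx),\qquad f(x)=\big\langle D_G(D_G^*D_G)^{-1}H,F(Gx)\big\rangle. \tag{3.6}$$

Suppose that (3.6) is zero. Then $f(t^Bx)=tf(x)$ on the support of $\phi$. Since $f$ is bounded, it vanishes there. If the support has positive Lebesgue measure, then by invariance so does its intersection with $G^{-1}\Omega$. But $f$ is $\chi(Gx)$ times a real analytic function, so $f\equiv0$. Finally $\langle H,M\rangle=\int\langle\nabla f(x),Mx\rangle\,\phi(dx)$ for every matrix $M$, so $H=0$. ∎

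The proof of Theorem 3 depends on the fact that the errors at different thresholds do not accumulate. Put
$$E_l=\sqrt{k_l}(\hat D_l-D_l),\qquad e_l=\sqrt{k_l}(\hat F_l-F_l),$$
and regard $\eta_l=(E_l,e_l)$ as an element of $\mathscr H^{d^2+1}$.

**LEMMA 3.** *Under (R), and conditionally on the pilot sample as above, $E\|\eta_l\|^2\le C$. For nonrandom $u_l\in\mathscr H^{d^2+1}$,*
$$E\Big(\sum_l\langle u_l,\eta_l\rangle\Big)^2\le C\sum_l\|u_l\|^2 .$$

*Proof.* The Fourier components of the integrands are supported in $\mathcal K$, and their $C^\tau$ norms grow polynomially in the frequency. So the third part of (R) gives
$$\|E\eta_l\|\le C\sqrt{k_l/k}=C2^{-l/2}.$$
These means are square summable.

The contribution of $X_i$ to $\eta_l$, before centering, has norm at most $Ck_l^{-1/2}1\{Y_{il}\in\mathcal K\}$. Also $nP[Y_{il}\in\mathcal K]=k_l\mu_{n,s_l}(\mathcal K)\le Ck_l$. This proves the first bound.

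We have $\|s^{-B_n}\|\le Cs^{-a_1/2}$ for $s\ge1$. So any $x$ satisfies $s_l^{-B_n}x\in\mathcal K$ for only a bounded number of $l$. By independence and the Cauchy–Schwarz inequality,
$$\operatorname{Var}\sum_l\langle u_l,\eta_l\rangle\le Cn\sum_l\|u_l\|^2k_l^{-1}P[Y_{1l}\in\mathcal K]\le C\sum_l\|u_l\|^2 .\qquad∎$$

*Proof of Theorem 3.* Write $\hat B=B_n+\hat S+\hat H$ with $\hat S\in\mathfrak s$ and $\hat H\in\mathfrak m$. For $S\in\mathfrak s$ and $H\in\mathfrak m$ we have $S_l\in\mathfrak s$, $H_l\in\mathfrak m$ and $\|S_l\|\asymp\|S\|$. This is Lemma 1(b) if $(B_n,\phi_n)=(B,\phi)$, and it is trivial if $\mathfrak s=\{0\}$. By (3.3) and (3.4),
$$Q_l(B_n+S+H)=\big\|\sqrt{k_l}\hat D_lH_l+\zeta_l(S)\big\|^2+\|G_l(B_n+S_l+H_l)G_l^{-1}\|^2,$$
where $\zeta_l(S)=E_l(B_n+S_l)-e_l$.

*Step 1.* By Lemma 3, $\sum_lQ_l(B_n)=O_P(L+1)$. The penalty terms at the minimizer are no larger, so $\sum_l\|\hat S_l+\hat H_l\|^2=O_P(L+1)$. Projecting onto $\mathfrak s$ along $\mathfrak m$ gives $(L+1)\|\hat S\|^2=O_P(L+1)$. Hence $\hat S=O_P(1)$.

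*Step 2.* For $H\in\mathfrak m$ put
$$|H|_*^2=\sum_lk_l\|H_l\|^2,\qquad \mathcal Q(H)=\sum_l\big\{k_l\|\hat D_lH_l\|^2+\|G_lH_lG_l^{-1}\|^2\big\}.$$
Fix $b>1$. We have $E\|\hat D_l-D_l\|^2\le C/k_l$ and $\sum_{k_l>b}1/k_l\le2/b$. By (3.4), except with probability $C/b$, we therefore have $\|\hat D_lH_l\|\ge c\|H_l\|$ for all $H\in\mathfrak m$ and all $l$ with $k_l>b$. For the other values of $l$, the penalty term is at least $(c/b)k_l\|H_l\|^2$. Thus
$$|H|_*^2\le O_P(1)\,\mathcal Q(H)\qquad\text{uniformly in }H\in\mathfrak m. \tag{3.7}$$

*Step 3.* The derivative of the objective at $\hat B$ in the direction $\hat H$ is zero. Since $\sqrt{k_l}\hat D_l=\sqrt{k_l}D_l+E_l$, this says that
$$-\mathcal Q(\hat H)=\sum_l\langle\sqrt{k_l}D_l\hat H_l,\zeta_l(\hat S)\rangle+\sum_l\langle E_l\hat H_l,\zeta_l(\hat S)\rangle+\sum_l\langle G_l\hat H_lG_l^{-1},G_l(B_n+\hat S_l)G_l^{-1}\rangle .$$
Now $\|\hat H_l\|\le k_l^{-1/2}|\hat H|_*$. So the last two sums are bounded in absolute value by
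$$C(1+\|\hat S\|)\,|\hat H|_*\sum_lk_l^{-1/2}(1+\|\eta_l\|^2).$$
The sum here has bounded expectation.

Consider the first sum with nonrandom $H,S$ in place of $\hat H,\hat S$. It has the form $\sum_l\langle u_l,\eta_l\rangle$, where $\sum_l\|u_l\|^2\le C(1+\|S\|)^2|H|_*^2$. It is linear in $H$ and affine in $S$. Expand $H$ in a $|\cdot|_*$-orthonormal basis of $\mathfrak m$, expand $S$ in a fixed basis of $\mathfrak s$, and apply Lemma 3 to the finitely many coefficients. This bounds the first sum by $O_P(1)(1+\|S\|)|H|_*$, uniformly in $H$ and $S$.

By Step 1 we conclude that $\mathcal Q(\hat H)\le O_P(1)|\hat H|_*$. Then (3.7) gives $|\hat H|_*=O_P(1)$. Splitting $[1,k]$ into dyadic intervals shows that $\|H\|_{B_n,k}\le C|H|_*$, which completes the proof. ∎

*Proof of Theorem 4.* Let $Z$ take values in a compact subset of $\mathbb R^d\setminus\{0\}$, and suppose that its support spans $\mathbb R^d$. Write $\mathcal L$ for the law of a random vector. Then
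$$\phi=\int_0^\infty\mathcal L(r^BZ)\,r^{-2}dr \tag{3.8}$$
defines a tail model with exponent $B$.

First take $Z$ uniform on the $d$ standard basis vectors. The support of $\phi$ then consists of finitely many orbits, each carrying a multiple of $r^{-2}dr$. If $S\in\mathfrak s$, then $e^{uS}$ preserves each orbit, by continuity in $u$. It maps an unbounded half-orbit to an unbounded half-orbit of equal mass, so it fixes the endpoint. Hence $S=0$, and $D_I$ is injective by Lemma 1(c).

Injectivity persists under a small smoothing of $Z$. We may therefore fix $Z$ such that $\mathscr S(\phi)$ is finite and the square root of the density of $Z$ is smooth with compact support away from the origin. With $h$ denoting Hellinger distance, this smoothness gives
$$h^2(\mathcal L(Z),\mathcal L(UZ))\le C\min(1,\|U-I\|^2).$$

Let $R$ be independent of $Z$, with $P[R>r]=1/r$ for $r\ge1$. Let $\mu=\mathcal L(R^BZ)$. Put $B_n=B+H_n$, noting that $\|H_n\|=O(k^{-1/2})$. Let $\mu_n$ be the law of
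$$R^BZ\,1\{R\le m\}+m^B(R/m)^{B_n}Z\,1\{R>m\}.$$
Define $\phi_n$ by (3.8) with $B_n$ in place of $B$. Then $\phi_n\to\phi$ by dominated convergence.

With $A_n=m^{-B}$, a change of variables gives
$$\mu_{n,s}(f)-\phi_n(f)=s\int_0^1E\big[1\{u>1/m\}f(s^{-B_n}u^BZ)-f(s^{-B_n}u^{B_n}Z)\big]\frac{du}{u^2}.$$
Suppose that $f$ is bounded and Lipschitz, and vanishes on a fixed ball about the origin. The integrand is zero unless $s\le C$ and $u\ge1/C$. In that region the two arguments of $f$ differ by $O(\|H_n\|)$. This proves (R) for $\mu_n$, and the case $H_n=0$ proves it for $\mu$.

Conditioning on $R$, and writing $U(s)=s^{-B}s^{B_n}$, we obtain
$$n\,h^2(\mu,\mu_n)\le Ck\int_1^\infty\min(1,\|U(s)-I\|^2)\frac{ds}{s^2}.$$
Fix $b>1$. The range $s>bk$ contributes at most $C/b$. Since $\|H_n(bs)\|\le C_b\|H_n(s)\|$, we have
$$k\int_1^{bk}\|H_n(s)\|^2\frac{ds}{s^2}\le C_b\|H_n\|_{B,k}^2\le C_bc^2 .$$
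If $c$ is small, (3.2) gives $w(bk)\le1$, and hence $\|U(s)-I\|\le2w(s)$ for $s\le bk$. Hardy's inequality states that
$$\int_1^{bk}w(s)^2\frac{ds}{s^2}\le4\int_1^{bk}\|H_n(s)\|^2\frac{ds}{s^2}.$$
Therefore $n\,h^2(\mu,\mu_n)\le C_bc^2+C/b$. The squared total variation distance of the samples is at most $2n\,h^2(\mu,\mu_n)$. Choose $b$ large and then $c$ small. ∎

Below, $\pi_j$ denotes the projection onto $V_j$ along the other spectral subspaces. These projections commute with $s^B$, so $\|\pi_iH\pi_j\|_{B,k}\le C\|H\|_{B,k}$. If $K=\pi_iK\pi_j$ with $i\ne j$, then $K^2=KBK=0$. Consequently
$$(I+K)B(I-K)=B+H,\qquad H=KB-BK,\qquad\|H\|_{B,k}\le C\|K\|_{B,k}. \tag{3.9}$$

*Proof of Theorem 5.* Write $A_n\hat BA_n^{-1}=B+S+H$ as in Theorem 3. By Lemma 1(b), $|s^{B+S}x|\asymp|s^Bx|$ for all $s>0$. Comparing growth as $s\to\infty$ and as $s\to0$ shows that $B+S$ has the same $a_i$ and $V_i$ as $B$.

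We use the following result of Stewart [16]. Let $(M_{uv})$ be a $2\times2$ block matrix, and let $\sigma>0$ be the least singular value of $K\mapsto KM_{11}-M_{22}K$. If $4\|M_{12}\|\|M_{21}\|<\sigma^2$, there is $K$ with $\|K\|\le2\|M_{21}\|/\sigma$ whose graph is invariant. The eigenvalues on this graph are those of $M_{11}+M_{12}K$.

Apply this to the decomposition $W_j\oplus(V_1\oplus\dots\oplus V_j)$. Since $S=O_P(1)$, $H\to0$ and $\gamma>0$, we have $1/\sigma=O_P(1)$. Thus, with probability tending to one, $A_n\hat W_j$ is the graph over $W_j$ of a map $K$ with
$$\|K\|=O_P(\|H^\circ\|),\qquad H^\circ=\sum_{i\le j<i'}\pi_iH\pi_{i'}.$$
Because $B$ is diagonalizable, $\|H^\circ(s)\|\ge cs^\gamma\|H^\circ\|$ for $s\ge1$. Theorem 3 therefore gives
$$\|H^\circ\|=O_P(\rho_k),\qquad \rho_k=\Big(k\int_1^ks^{2\gamma-2}ds\Big)^{-1/2}.$$
The space $T_n\hat W_j$ is the graph of $m^BKm^{-B}$, whose norm is at most $Cm^{-\gamma}\|K\|$. Since $m^{-\gamma}\rho_k\asymp\varepsilon_n$, the upper bound follows.

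For the lower bound choose $K=\pi_jK\pi_{j+1}$ with $\|K\|=c\rho_k$ and $c$ small. Apply Theorem 4, with $\varepsilon=1/2$, to the perturbation (3.9). The resulting laws also satisfy (R) with parameters $((I-K)m^{-B},B,(I-K)\phi_n)$. So they belong to the stated class, with $T_n=I-m^BKm^{-B}$.

The space $T_n^{-1}W_j$ is at distance of order $\varepsilon_n$ from $W_j$, which is the target under $\mu$. An estimator with error $o_P(\varepsilon_n)$ under both sequences would yield a test with vanishing error probabilities. This contradicts $d_{TV}\le1/2$. ∎

*Proof of Theorem 6.* Suppose first that (2.3) holds. Write $A_n\hat BA_n^{-1}=B_n+S+H$ as in Theorem 3, so that $\|H\|=O_P(k^{-1/2})$. We claim that
$$w_n=\int_1^t\|s^{-B_n}Hs^{B_n}\|\frac{ds}s\to0\qquad\text{in probability.} \tag{3.10}$$

If $\Delta<1/2$, the Jordan form shows that (2.3) is equivalent to
$$\int_1^t\|s^B\|\,\|s^{-B}\|\frac{ds}s=o(\sqrt k).$$
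By (3.2), $s^{-B}s^{B_n}\to I$ uniformly on $[1,t]$. So $w_n$ is at most $C\|H\|$ times this integral, and (3.10) follows.

If $\Delta>1/2$, then $t=o(k)$. By (3.2) applied to $B_n$, we have $w_n\le\sqrt{t/k}\,\|H\|_{B_n,k}\to0$.

Now let $\Delta=1/2$, so that $t=o(k\log k)$. We first reduce to $B_n=B$. Let $\pi_{nj}=\pi_j+O(k^{-1/2})$ be the spectral projections of $B_n$ for the groups of eigenvalues with real parts near $a_j$. Put $\Theta_n=\sum_j\pi_{nj}\pi_j$. The matrix $\bar B_n=\Theta_n^{-1}B_n\Theta_n$ preserves every $V_j$, and $\bar B_n-B=O(k^{-1/2})$. Hence
$$\|s^{-B}(\bar B_n-B)s^B\|\le Ck^{-1/2}(1+\log s)^{2d}.$$
By (3.2), $s^{-B}s^{\bar B_n}\to I$ uniformly on $[1,k^2]$. On this interval $\|s^{-B_n}Hs^{B_n}\|$ is therefore comparable to $\|s^{-B}\Theta_n^{-1}H\Theta_ns^B\|$. So we may assume that $B_n=B$.

Each block $\pi_iH\pi_j$ other than $H^\circ=\pi_1H\pi_p$ contributes at most $Ct^{1/2-c}\|H\|=o_P(1)$ to $w_n$. For the remaining block, the Jordan decomposition gives $\|H^\circ(s)\|\asymp s^{1/2}\|P(\log s)\|$, where $P$ is a matrix polynomial of degree at most $2d-2$. All norms on polynomials of bounded degree are equivalent. After rescaling the interval, this gives
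$$\|H^\circ\|_{B,k}^2\asymp k\int_0^{\log k}\|P(u)\|^2du\ge c\,k\log k\sup_{0\le u\le2\log k}\|P(u)\|^2 .$$
So this block contributes at most $C\sqrt{t/(k\log k)}\,\|H\|_{B,k}=o_P(1)$. This proves (3.10).

By Lemma 1(b), $s^{-B_n}s^{B_n+S}$ lies in the compact group $\mathscr S(\phi)$. Thus (3.10) also holds with $B_n+S$ in place of $B_n$. By (3.2), the distance from $t^{-B_n}t^{B_n+S+H}$ to $\mathscr S(\phi)$ tends to zero in probability.

Put $A=t^{-B_n}A_n$ and $\hat\nu=k^{-1}\sum_{i\le n}\delta(t^{\hat B}X_i)$. Then
$$A\hat\nu=t^{-B_n}t^{B_n+S+H}\Big(\frac1k\sum_{i\le n}\delta(A_nX_i)\Big)\to\phi\quad\text{in probability},\qquad A(N\cdot\mu_n)=\mu_{n,t}\to\phi .$$
Since $\hat q_N(\theta)=q(\hat\nu,\theta)$ and $q(\nu,A'\xi)=q(A\nu,\xi)$, Lemma 1(a) yields (2.4).

Now suppose that (2.3) fails. Pass to a subsequence along which the relevant ratio is bounded below. Then $t\to\infty$. We construct $H_n$, with $\|H_n\|_{B,k}$ below any prescribed constant, such that along a further subsequence
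$$t^{-B}t^{B+H_n}\to G,\qquad\text{where }G\text{ is invertible and has unbounded powers.} \tag{3.11}$$
Off the subsequence we take $H_n=0$.

Let $\Delta>0$. There are nonzero matrices $K=\pi_1K\pi_p$, depending on $n$, with $\|K(t)\|\ge c\|K\|_{B,k}$. To see this, consider two cases.

- If $\Delta<1/2$, then $\|K\|_{B,k}\le C\sqrt k\|K\|$. A suitable $K$ of rank one has $\|K(t)\|\ge ct^\Delta(\log t)^{r_1+r_p-2}\|K\|$.
- If $\Delta\ge1/2$, take $K$ in the real span of the real and imaginary parts of an eigenvector of $K\mapsto KB-BK$ on this block. Then $\|K(s)\|\asymp s^\Delta\|K\|$. So $\|K(t)\|/\|K\|_{B,k}$ has order $\sqrt{t/(k\log k)}$ if $\Delta=1/2$, and order $(t/k)^\Delta$ if $\Delta>1/2$.

Scale $K$ so that $\|K(t)\|$ is a small positive constant, and define $H_n$ by (3.9). Then $K\to0$ and $t^{-B}t^{B+H_n}=I+K(t)-K$. Every subsequential limit has the form $I+K_\infty$ with $K_\infty\ne0$ and $K_\infty^2=0$. This gives (3.11).

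Let $\Delta=0$ and $r=r_1$. In a real Jordan basis, a largest block of $B$ consists of $r\times r$ cells of size one or two. Its nilpotent part has identity cells on the superdiagonal. Let $J_{uv}$ have an identity cell in position $(u,v)$ of this block and zeros elsewhere. Put
$$H_n=c(\log t)^{1-2r}J_{r1}.$$
Then $\|H_n\|_{B,k}\le C\sqrt k\|H_n\|\le Cc$, and $H_n$ commutes with the semisimple part of $B$. Expanding the exponential of the nilpotent part gives, uniformly for $0\le v\le1$,
$$(\log t)\,H_n(t^v)\to\frac{c(-1)^{r-1}v^{2r-2}}{((r-1)!)^2}J_{1r}.$$
By (3.1), $t^{-B}t^{B+H_n}\to\exp(c_1J_{1r})$, where $c_1\neq0$, and $c_1>0$ if $r=1$. This again gives (3.11).

Finally apply Theorem 4 with $\varepsilon=1/2$. Both $\mu$ and $\mu_n$ belong to the class in Theorem 6, and they have the same limit $(B,\phi)$. With $A=N^{-B}$, condition (R) and (3.11) give
$$A(N\cdot\mu)\to\phi,\qquad A(N\cdot\mu_n)\to G\phi .$$
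There is a $\xi$ with $q(\phi,G'\xi)\ne q(\phi,\xi)$, since otherwise Lemma 1(a) would bound the powers of $G$. At $\theta=A'\xi$, the ratio of the true quantiles under $\mu_n$ and $\mu$ therefore converges to a number different from one. An estimator satisfying (2.4) under both sequences would distinguish them with vanishing error probabilities. This contradicts $d_{TV}\le1/2$. ∎

## 4. APPLICATION TO FINANCE

Let $X$ be a vector of returns and $\theta$ a portfolio. Then $q_N(\theta)$ is the size of a move that is exceeded once in $N$ periods on average. Suppose that $\hat\theta$ minimizes $\hat q_N$ over a compact set $\Theta$ of nonzero portfolios. Whenever (2.4) holds,
$$q_N(\hat\theta)\Big/\inf_{\theta\in\Theta}q_N(\theta)\to1\qquad\text{in probability.}$$
So the fitted hedge is asymptotically optimal, and its reported risk is asymptotically correct. Uniformity in $\theta$ is essential here, because the optimization selects the portfolios in which the heaviest components nearly cancel.

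Meerschaert and Scheffler [13] report tail indices of about $2.0$ and $1.65$ for two combinations of exchange rates. They use $2853$ observations and $525$ upper order statistics. We have not reanalyzed these data, but the figures illustrate the theory. Suppose that (R) holds with a diagonalizable exponent having these indices. Then $\gamma=\Delta\approx0.106$. Ignoring constants and the splitting of the sample, the rate $n^{-\gamma}$ for the hedge direction is about $0.43$. The optimal rate $n^{-\gamma}k^{\gamma-1/2}$ is about $0.036$. Theorem 6 permits extrapolation as long as $N/n=o(k^{1/(2\Delta)-1})$, and the power of $k$ here is about $3.7$.

More generally, if all tail indices lie between one and two, then $\Delta<1/2$. In that case Theorem 6 allows levels far beyond the sample. With indices $1$ and $3$ we have $\Delta=2/3$, and no method estimates the risk of all portfolios even at $N=n$.

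## 5. REMARKS

The negative part of Theorem 6 concerns all linear combinations at once. The quantiles of one fixed combination can be estimated by univariate methods, often much farther into the tail. For $\Delta>0$, the obstruction is that the combinations which cancel the heaviest component cannot be located precisely enough.

Meerschaert and Scheffler [13] proposed testing whether the tail index varies with direction. Under all the assumptions of Theorem 2, including the one on the support, the empirical version of (3.6) gives a Wald test of the hypothesis that $B$ is a multiple of the identity. It has $d^2-1$ degrees of freedom. The hypothesis is invariant under conjugation, so the unknown matrix $G$ plays no role.

Exact maximization of the determinants is unnecessary. The proof of Lemma 2 still applies if each $|\det P_i|$ is within a fixed factor of the maximum. The upper bounds in Theorems 3 and 5 use condition (R) only for $s\le k$.

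The limit measure has been assumed full, so components with Gaussian tails are not covered. When $\mathscr S(\phi)$ is infinite, we have proved consistency for the exponent only under (R). Our optimality results concern rates for a given sequence $k$. The choice of $k$ from the data and the best asymptotic constants remain open.
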